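# An AMS-Type Sketch for the Manhattan Norm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The AMS estimator of $\|x\|_2^2$ uses one counter and $4$-wise independent signs, is unbiased, and has variance $O(\sum_{i\ne i'}x_i^2x_{i'}^2)$. Because its variance has no diagonal terms, one can hash coordinates into $O(\varepsilon^{-2})$ buckets and add up the bucket estimates. We give an analogue for $\|x\|_1$, and for $F_p=\sum_i|x_i|^p$ for every fixed $0<p<2$. It has eight counters, of which an update touches two. It is unbiased and has variance $O(\sum_{i\ne i'}|x_i|^p|x_{i'}|^p)$. If relative bias $\eta$ is allowed, three random polynomials of degree at most three, described by $O(\log(n/\eta))$ bits, supply all its randomness.

Hashing then gives a $(1\pm\varepsilon)$-approximation with constant probability from $O(\varepsilon^{-2})$ counters and $O(\log(n/\varepsilon))$ random bits. It uses no heavy hitters, stable distributions or pseudorandom generator. For $p=1$ the counters are integers, and an update takes $O(1)$ word and binary-field operations. We also prove that, on real inputs, two counters cannot give an unbiased estimate of $\|x\|_1$ whose relative variance is bounded independently of $n$.

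**Keywords:** streaming, sketching, frequency moments, limited independence

## 1. INTRODUCTION

A turnstile stream applies updates $x_i\leftarrow x_i+v$ to a vector $x\in\mathbb R^n$, and a basic task is to approximate a norm of $x$ in small space and with little work per update. For the Euclidean norm there is a very short solution. Hash the coordinates into $O(\varepsilon^{-2})$ buckets, keep the estimator of Alon, Matias and Szegedy (AMS) [1] in each bucket, and output the sum [4, 16].

Nelson and Woodruff [13] considered the same plan for the Manhattan norm $\|x\|_1$, with Li's geometric mean of three Cauchy counters [12] in each bucket. They observed that it fails. Li's estimator has variance $\Theta(\|x\|_1^2)$ even when $x$ has one nonzero coordinate, and hashing cannot split a coordinate. Their algorithm therefore finds the heavy coordinates and estimates them with a second data structure. It also needs a pseudorandom generator to store its Cauchy variables.

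We ask whether these complications come from the Manhattan norm or from the estimator placed in the bucket. That is, does $\ell_1$ have a constant-size unbiased sketch whose variance comes only from *pairs* of coordinates, and which runs on constant-degree polynomial hashing?

**Our Main Contribution.** It does, and so does every moment below the second.

**THEOREM 1.** *Fix $0<p<2$. There are a function $\mathrm{Est}:\mathbb R^8\to\mathbb R$ and, for each $n$, a random $8\times n$ matrix $S$ with two nonzero entries per column, such that for all $x\in\mathbb R^n$,*
$$\mathbf E[\mathrm{Est}(Sx)]=F_p(x),\qquad \mathbf{Var}[\mathrm{Est}(Sx)]\le C_p\sum_{i\ne i'}|x_i|^p|x_{i'}|^p .$$
*For each $0<\eta<1$ there is also a version of $S$, generated by three polynomials of degree at most three using $O(\log(n/\eta))$ random bits, which has the same variance bound and bias at most $\eta F_p(x)$.*

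With this estimator the plan of hashing and summing works unchanged.

**THEOREM 2.** *Fix $0<p<2$, and let $0<\varepsilon<1/2$. There is a linear sketch with $O(\varepsilon^{-2})$ real counters, two nonzero entries per column and $O(\log(n/\varepsilon))$ random bits that outputs $(1\pm\varepsilon)F_p(x)$ with probability at least $2/3$.*

*For $p=1$ and streams of $m$ integer updates of magnitude at most $M$, it uses $O(\varepsilon^{-2}\log(nmM/\varepsilon))$ bits and has $O(1)$ worst-case update and reporting time. Here a multiplication in a binary field with $O(\log(n/\varepsilon))$-bit elements counts as one operation.*

The one feature of AMS that cannot be copied is its single counter. The next theorem shows that the three counters per bucket in [13] are the fewest that give bounded relative variance.

**THEOREM 3.** *Let $S$ be a random real $2\times n$ matrix, and let $f_S$ be a measurable decoder that may depend on $S$. Suppose that for all $x\in\mathbb R^n$,*
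$$\mathbf E[f_S(Sx)]\ge\|x\|_1/2\quad\text{and}\quad \mathbf E[f_S(Sx)^2]\le V\|x\|_1^2.$$
*Then $V=\Omega((\log\log n)^{1/7})$.*

We have not optimized this rate. We also leave open the least number of counters in Theorem 1, which for $p=1$ lies between three and eight.

### 1.1 Previous Work

Figure 1 compares Theorem 2 with earlier algorithms for $p=1$.

| Paper | Space (words) | Update time | Randomness |
|---|---|---|---|
| [7, 12] | $O(\varepsilon^{-2}\log n)$ | $\Omega(\varepsilon^{-2})$ | Nisan's generator |
| [10] | $O(\varepsilon^{-2})$ | $\Omega(\varepsilon^{-2})$ | independence growing with $1/\varepsilon$ |
| [13] | $O(\varepsilon^{-2}\log n)$ | $O(\log n)$ | uniform hashing, Nisan's generator |
| [2] | $O(\varepsilon^{-3}\log^2n)$ | $O(\log n)$ | pairwise independence |
| [9] | $O(\varepsilon^{-2})$ | $O(\log^2\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Theta(1/\varepsilon)$-wise independence |
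| [8], for $\varepsilon\le n^{-\Omega(1)}$ | $O(\varepsilon^{-2})$ | $O(\log n)$ | HashPRG |
| this work | $O(\varepsilon^{-2})$ | $O(1)$, with field multiplication | constant degree, $O(\log n)$ bits |

*Figure 1: Turnstile $\ell_1$-estimation when $m$, $M$ and $1/\varepsilon$ are at most polynomial in $n$.*

Indyk [7] introduced stable sketches, and Li [12] gave unbiased estimators for them. Kane, Nelson and Woodruff [10] determined the optimal space and replaced the generator by limited independence. Their log-cosine estimator needs $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$-wise independence.

The closest work to ours is that of Kane, Nelson, Porat and Woodruff [9]. They show that a geometric mean estimator has relative bias $\varepsilon$ under $\Theta(\varepsilon^{-p})$-wise independence, and they use it for the light coordinates. Like [6, 8, 13], they treat heavy coordinates separately. Precision sampling [2] needs only pairwise independence, but loses a factor of $1/\varepsilon$ in space for $p=1$. Wang's harmonic sketch [17] avoids heavy hitters, using a random oracle and $O(\varepsilon^{-2}\log n)$ counters.

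Our estimator rests on a known curiosity. For three non-integrable random variables, the expectation of the sum is not determined by the marginal distributions. Simons [15] pointed this out, and the coupling we use for one coordinate is of the kind studied by Puccetti, Rigo, Wang and Wang [14]. Telescoping over subsampling levels appears in the recursive sketches of Braverman and Ostrovsky [3], and telescoping over accuracy levels appears in [18]. Those methods keep a separate structure for each level, whereas here all levels share the same eight counters.

### 1.2 Our Techniques

Take $p=1$. Give coordinate $i$ a random sign and a St. Petersburg weight $Z_i$, equal to $2^k$ with probability $2^{-k}$ for $k\ge1$. Split the coordinates into two random halves. Let $H,H'$ be the weighted signed sums of the halves, and let $B,B'$ be the unweighted signed sums. Consider
$$D=|H+B'|+|H'+B|-|H+H'| .$$
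If $x$ has a single nonzero coordinate, then $D=|x_i|$ exactly.

The weight of coordinate $i$ in $H+B'$ is $1$ or $Z_i$, each with probability $1/2$. This is the distribution of $Z_i/2$. Hence each of the first two terms of $D$ is distributed as half of the third, which suggests that $D$ has mean zero. But the three terms have infinite means. If we cap the weights, everything cancels except the contribution of the largest weight, and that contribution tends to $\|x\|_1$.

This argument never identifies the distribution of a counter. It needs two equalities in distribution, which follow from symmetries of the hash family, and one extreme tail, which pairwise independence determines. This is why constant degree suffices.

The variance of $D$ is still infinite. Two coordinates in opposite halves both have weight about $t$ with probability about $t^{-2}$, and then $D$ can be of order $t$. We cancel this by extrapolation. Split each half again, and evaluate $D$ on the four sets formed from one quarter of each half. Add the four values and subtract $D$ for the whole vector.

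Each coordinate lies in two of the four sets, so the mean is $2\|x\|_1-\|x\|_1$. Two coordinates in opposite halves lie together in exactly one of the sets, so their interaction cancels. A large error now needs three large weights, and the variance becomes finite.

## 2. PRELIMINARIES

Logarithms are base $2$. In Sections 2–4, $p\in(0,2)$ is fixed and $C$ denotes constants that depend only on $p$. We write $a_i=|x_i|^p$, $F=\sum_ia_i$ and $\rho=\min(p,1)$. For real $u,v$,
$$\big||u|^p-|v|^p\big|\le2|u-v|^{\rho}(|u|+|v|)^{p-\rho}.\tag{1}$$
Machine words have $\Omega(\log(nmM/\varepsilon))$ bits.

We isolate the properties of the hash functions that the analysis uses. Section 4 constructs such functions.

**DEFINITION 4.** Random functions $\beta,b_0,\dots,b_d:[n]\to\mathbb F_2$ and $\sigma:[n]\to\{\pm1\}$ are *$d$-admissible* if the following hold.

1. The vectors $(b_0(i),\dots,b_d(i))$, $i\in[n]$, are uniform and $3$-wise independent. The signs $\sigma(i)$ are uniform and $4$-wise independent.
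2. The objects $\beta$, $\sigma$ and $(b_0,\dots,b_d)$ are mutually independent. The same holds with $\beta+b_0$ in place of $\beta$.
3. As tuples of functions, $(b_0+1,b_1,\dots,b_d)$ is distributed as $(b_0,\dots,b_d)$, and $(b_1,\dots,b_d)$ is distributed as $(b_0,\dots,b_{d-1})$.

## 3. THE STREAMING ALGORITHM

We analyze one bucket in Section 3.1 and combine buckets in Section 3.2.

### 3.1 The Petersburg data structure

Fix $d$-admissible hash functions. Let $G_i\in\{0,\dots,d\}$ be the number of leading zeros of $b_1(i)\cdots b_d(i)$, and put $Z_i=2^{1+G_i}$. The $Z_i$ are $3$-wise independent, and $\mathbf{Pr}[Z_i\ge t]\le2/t$ for all $t>0$.

Coordinate $i$ belongs to the *cell* $(b_0(i),\beta(i))\in\mathbb F_2^2$. For each cell $(j,k)$ we keep the pair $Y_{jk}=(H_{jk},B_{jk})$, where
$$H_{jk}=\sum_{i\in\text{cell }(j,k)}\sigma(i)Z_i^{1/p}x_i,\qquad B_{jk}=\sum_{i\in\text{cell }(j,k)}\sigma(i)x_i .$$
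Define
$$D\big((H,B),(H',B')\big)=|H+B'|^p+|H'+B|^p-|H+H'|^p,$$
$$\mathrm{Est}=\sum_{k,k'\in\mathbb F_2}D(Y_{0k},Y_{1k'})\;-\;D(Y_{00}+Y_{01},\;Y_{10}+Y_{11}).\tag{2}$$

**LEMMA 5.** *If $n^22^{-d/4}\le1$, then $|\mathbf E[\mathrm{Est}]-F|\le Cn^22^{-d/4}F$.*

PROOF. For $U\subseteq[n]$, let $(H,B)$ and $(H',B')$ be the weighted and unweighted sums over $U\cap\{b_0=0\}$ and $U\cap\{b_0=1\}$, respectively. Let $D_U$ be $D$ evaluated on these two pairs. Then
$$\mathrm{Est}=D_{\{\beta=0\}}+D_{\{\beta=1\}}+D_{\{\beta+b_0=0\}}+D_{\{\beta+b_0=1\}}-D_{[n]}.$$
By property 2, conditioning on $\beta$, or on $\beta+b_0$, does not change the distribution of $(b_0,\dots,b_d,\sigma)$. It therefore suffices to show, for every fixed $U$, that $\mathbf E[D_U]=(1\pm Cn^22^{-d/4})\sum_{i\in U}a_i$. By restricting and scaling $x$, we may assume $U=[n]$ and $F=1$.

Let $g_i\in\{0,\dots,d+1\}$ be the number of leading zeros of $b_0(i)\cdots b_d(i)$, and put
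$$W_t=\sum_i\sigma(i)\,2^{\min(g_i,t)/p}x_i .$$
If $b_0(i)=0$ then $2^{g_i}=Z_i$, and otherwise $2^{g_i}=1$. Thus $H+B'=W_{d+1}$. By property 3, $H'+B$ is also distributed as $W_{d+1}$, and $H+H'$ is distributed as $2^{1/p}W_d$. Hence
$$\mathbf E[D_{[n]}]=2\,\mathbf E[\Delta],\qquad\text{where }\Delta=|W_{d+1}|^p-|W_d|^p .$$

We compare $\Delta$ with $\Delta^*=2^d\sum_ia_i\mathbf 1[g_i=d+1]$, whose mean is exactly $1/2$. There are three cases.

*No $i$ has $g_i=d+1$.* Then $\Delta=\Delta^*=0$.

*There are distinct $i,i'$ with $g_i=d+1$ and $g_{i'}\ge d/2$.* By pairwise independence, this has probability at most $n^22^{-d-1}2^{-d/2}$. Since every $|x_i|\le1$, both $|\Delta|$ and $\Delta^*$ are at most $2^{d+1}n^2$. This case contributes at most $2n^42^{-d/2}$ to $\mathbf E|\Delta-\Delta^*|$.

*One $i$ has $g_i=d+1$, and all other $i'$ have $g_{i'}<d/2$.* This has probability at most $n2^{-d-1}$. Here
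$$\Delta=2^d\big(|2^{1/p}\sigma(i)x_i+\nu|^p-|\sigma(i)x_i+\nu|^p\big)$$
for some $\nu$ with $|\nu|\le n2^{-d/(2p)}\le1$. Setting $\nu=0$ gives $\Delta^*$. By (1) and $\rho/p\ge1/2$,
$$|\Delta-\Delta^*|\le C2^d|\nu|^\rho\le C2^dn2^{-d/4}.$$
This case contributes at most $Cn^22^{-d/4}$.

Since $n^42^{-d/2}\le n^22^{-d/4}$, the lemma follows. □

The variance bound uses three deterministic properties of the estimator.

**LEMMA 6.** *View $\mathrm{Est}$ as a function on $\mathbb R^8$.*

1. $|\mathrm{Est}(y)-\mathrm{Est}(y')|\le C\|y-y'\|_1^{\rho}\,(\|y\|_1+\|y'\|_1)^{p-\rho}$.
2. *If $x$ is supported on coordinate $i$, then $\mathrm{Est}=a_i$.*
3. *If all $B_{jk}$ are zero and at most two $H_{jk}$ are nonzero, then $\mathrm{Est}=0$.*

PROOF. Item 1 follows by applying (1) to each of the fifteen $p$th powers in (2).

For item 2, note that $D((H,B),(0,0))=D((0,0),(H,B))=|B|^p$. The cell containing $i$ occurs in two of the four added terms of (2) and in the subtracted term.

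For item 3, when the $B$-counters vanish, $D$ is zero as soon as one of its arguments is. If the nonzero $H_{jk}$ all have the same $j$, then every term of (2) is zero. Otherwise they are $H_{0k}$ and $H_{1k'}$ for some $k,k'$. The only possibly nonzero added term is then $D(Y_{0k},Y_{1k'})$, and it equals the subtracted term. □

Put $\zeta_i=Z_i^{1/p}|x_i|$, and for $J\subseteq[n]$ put $q(J)=(\sum_{i\in J}\zeta_i^2)^{1/2}$.

**LEMMA 7.** *Let $k\le3$. Let $J_1,\dots,J_k$ be random sets, which may depend on the hash functions. Suppose they are always pairwise disjoint and satisfy $J_l\subseteq T_l$ for fixed sets $T_l$. Then for all $s_1,\dots,s_k>0$,*
$$\mathbf{Pr}[\,q(J_l)\ge s_l\text{ for all }l\,]\le\prod_{l=1}^k\Big(Cs_l^{-p}\sum_{i\in T_l}a_i\Big).$$

PROOF. We have $\mathbf 1[q(J)\ge s]\le\sum_{i\in J}\min(1,\zeta_i^2/s^2)$. By disjointness, the indicator of the event in question is at most
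$$\sum\ \prod_{l=1}^k\min(1,\zeta_{i_l}^2/s_l^2),$$
where the sum is over *distinct* indices $i_1\in T_1,\dots,i_k\in T_k$. The expectation of each product factors, by $3$-wise independence. Finally,
$$\mathbf E[\min(1,\zeta_i^2/s^2)]\le\int_0^1\mathbf{Pr}[Z_ia_i\ge s^pu^{p/2}]\,du\le\frac{2a_i}{s^p}\int_0^1u^{-p/2}\,du\le\frac{Ca_i}{s^p},$$
because $p<2$. □

**LEMMA 8.** *For every $d$, $\ \mathbf{Var}[\mathrm{Est}]\le C\sum_{i\ne i'}a_ia_{i'}$.*

PROOF. Assume $F=1$ and $a_1=\max_ia_i$, and put $\tau=1-a_1$. Since $\sum_{i\ne i'}a_ia_{i'}=\sum_ia_i(1-a_i)\ge\tau$, it suffices to prove
$$\mathbf E[(\mathrm{Est}-a_1)^2]\le C\tau .$$
Let $q=q([n])$ and $q'=q([n]\setminus\{1\})$. Let $q_3$ be the third largest of the four values $q(J)$, where $J$ ranges over the cells. Set
$$\mu=\min(q',\,1+q_3),\qquad T=1+q .$$

We first fix everything except $\sigma$. By $4$-wise independence, a signed sum $\sum_i\sigma(i)c_i$ has $L^4$ norm at most $3^{1/4}\|c\|_2$. Let $y\in\mathbb R^8$ be the vector of counters. As $Z_i\ge2$, the $L^4$ norm of $\|y\|_1$ is at most $Cq$. We compare $y$ with two other vectors. Both also have $\ell_1$ norms whose $L^4$ norm is at most $Cq$.

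Let $y'$ be the counters of $x$ restricted to coordinate $1$. Then $\mathrm{Est}(y')=a_1$, and $\|y-y'\|_1$ has $L^4$ norm at most $Cq'$. Lemma 6(1) and Hölder's inequality, which applies because $2p\le4$, give
$$\mathbf E_\sigma[(\mathrm{Est}-a_1)^2]\le C(q')^{2\rho}T^{2(p-\rho)}.$$

Let $y''$ be obtained from $y$ by zeroing the four $B$-counters and the $H$-counters of the two cells with smallest $q(J)$. The choice of these cells does not depend on $\sigma$. By Lemma 6(3), $\mathrm{Est}(y'')=0$. Since $\|x\|_2\le F^{1/p}=1$, the $L^4$ norm of $\|y-y''\|_1$ is at most $C(1+q_3)$. As before,
$$\mathbf E_\sigma[\mathrm{Est}^2]\le C(1+q_3)^{2\rho}T^{2(p-\rho)}.$$
Using $a_1\le1$, the two bounds combine to
$$\mathbf E_\sigma[(\mathrm{Est}-a_1)^2]\le C\mu^{2\rho}T^{2(p-\rho)}.\tag{3}$$

We now average over the remaining randomness. Let $s$ and $t$ be integer powers of $2$ with $t\ge\max(s,1)$. We claim that
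$$\mathbf{Pr}[\mu>s,\ T\ge t]\le\begin{cases}C\tau\,s^{-p}\,t^{-p}&\text{if }s\le1,\\ C\tau\,s^{-2p}\,t^{-p}&\text{if }s\ge2.\end{cases}\tag{4}$$

Suppose $s\le1$. The event implies $q'\ge s$, so Lemma 7 settles the case $t=1$. If $t\ge2$, then $q\ge t/2$, so $q'\ge t/4$ or $\zeta_1\ge t/4$. The first possibility has probability at most $C\tau t^{-p}\le C\tau s^{-p}t^{-p}$. For the second, apply Lemma 7 to the sets $\{1\}$ and $[n]\setminus\{1\}$.

Suppose $s\ge2$. The event implies that the cell with largest $q(J)$ has $q(J)\ge q/2\ge t/4$, and that two other cells have $q(J)\ge s-1\ge s/2$. At least one of these two cells omits coordinate $1$. Call that cell $J_3$, and apply Lemma 7 with $T_1=T_2=[n]$ and $T_3=[n]\setminus\{1\}$. This proves (4).

Since $\mu<T$ and $T\ge1$, we can split the expectation according to $s<\mu\le2s$ and $t\le T<2t$. By (3) and (4),
$$\mathbf E[(\mathrm{Est}-a_1)^2]\le C\tau\Big(\sum_{s\le1}s^{2\rho-p}\sum_{t\ge1}t^{p-2\rho}+\sum_{s\ge2}s^{2\rho-2p}\sum_{t\ge s}t^{p-2\rho}\Big).$$
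All sums are over powers of $2$, and $2\rho>p$. The first double sum therefore converges. The second is at most $C\sum_{s\ge2}s^{-p}$, which also converges. □

### 3.2 The final algorithm

Figure 2 gives the algorithm.

> 1. Let $R=\Theta(\varepsilon^{-2})$ be a sufficiently large power of $2$, and let $d=\Theta(\log(n/\varepsilon))$ be sufficiently large.
> 2. Choose a pairwise independent uniform hash function $h:[n]\to[R]$.
> 3. Give each bucket a Petersburg structure with $d$-admissible hash functions. These choices are pairwise independent across buckets, and independent of $h$.
> 4. **Update$(i,v)$:** In bucket $h(i)$, find the cell of $i$. Add $\sigma(i)Z_i^{1/p}v$ to its $H$-counter and $\sigma(i)v$ to its $B$-counter.
> 5. **Estimator:** Output the sum $\widehat F$ of the $R$ values of (2).

*Figure 2: The algorithm for $F_p$-estimation. Section 4 implements Steps 2 and 3.*

**LEMMA 9.** *The algorithm of Figure 2 outputs $(1\pm\varepsilon)F$ with probability at least $2/3$.*

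PROOF. Choose $d$ so that the relative bias in Lemma 5 is at most $\varepsilon/3$, and condition on $h$. Summing over buckets, the bias of $\widehat F$ is at most $\varepsilon F/3$. The bucket estimates are pairwise independent, so by Lemma 8 the variance of $\widehat F$ is at most
$$C\sum_{i\ne i'}a_ia_{i'}\mathbf 1[h(i)=h(i')].$$
Averaging over $h$ gives
$$\mathbf E[(\widehat F-F)^2]\le(\varepsilon^2/9+C/R)F^2\le\varepsilon^2F^2/3$$
for a suitable $R=\Theta(\varepsilon^{-2})$. Markov's inequality completes the proof. □

## 4. CONSTRUCTING THE HASH FUNCTIONS

Let $w=2\cdot3^e$ with $2^w\ge n$. The polynomial $z^w+z^{w/2}+1$ is irreducible over $\mathbb F_2$, being the cyclotomic polynomial of order $3^{e+1}$, modulo which $2$ is a primitive root. Let $K$ be the resulting field, and identify $[n]$ with a subset of $K$. Represent $u\in K$ by a polynomial in $z$ of degree less than $w$, and let $L(u)$ be its coefficient of $z^{w-1}$.

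**LEMMA 10.** *Let $P,P',Q$ be independent uniformly random polynomials over $K$, of degrees at most $2$, $2$ and $3$. Put $d=w-1$. Then*
$$b_\ell(i)=L(z^\ell P(i)),\qquad\beta(i)=L(P'(i)),\qquad\sigma(i)=(-1)^{L(Q(i))}$$
*are $d$-admissible. Moreover, $G_i$ is the number of leading zeros of the $w$-bit word $zP(i)$, capped at $d$.*

PROOF. For $u\ne0$, the first $\ell\ge0$ with $L(z^\ell u)=1$ is $w-1-\deg u$. This gives the formula for $G_i$. It also shows that the $\mathbb F_2$-linear map $u\mapsto(L(z^\ell u))_{0\le\ell\le d}$ is injective, and hence is a bijection onto $\mathbb F_2^w$. Property 1 now follows from the usual independence of the values of a random polynomial.

For property 2, we have $\beta+b_0=L\circ(P'+P)$, and the polynomials $P$, $P'+P$, $Q$ are independent.

For property 3, let $u_0\in K$ be the element that the bijection maps to $(1,0,\dots,0)$. Replacing $P$ by $P+u_0$ flips $b_0$ and fixes $b_1,\dots,b_d$. Replacing $P$ by $zP$ turns $b_\ell$ into $b_{\ell+1}$. Both replacements preserve the distribution of $P$. □

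PROOF OF THEOREM 1. For the version with bias $\eta$, take a sufficiently large $w=O(\log(2n/\eta))$ and apply Lemmas 5, 8 and 10. The seed consists of ten elements of $K$.

For the exactly unbiased version, define $b_\ell=L\circ P_\ell$ for all $\ell\ge0$ instead, where the $P_\ell$ are independent random polynomials of degree at most $2$. Keep $\beta$ and $\sigma$ as before, and do not cap $G_i$, which is finite almost surely.

Every truncation $b_0,\dots,b_d$ is $d$-admissible. Indeed, the $b_\ell$ are independent and identically distributed, and we may add a constant to $P_0$ or add $P_0$ to $P'$ without changing the joint distribution. The truncated estimators converge almost surely to the untruncated one. By Lemmas 5 and 8, they are bounded in $L^2$ and their means tend to $F$. Uniform integrability shows that the limit has mean $F$, and Fatou's lemma gives the variance bound. □

PROOF OF THEOREM 2. Take $w=O(\log(n/\varepsilon))$ large enough for Lemma 9 and with $2^w\ge R$. Identify the buckets with distinct elements $\theta\in K$. Choose $u,v\in K^{10}$ uniformly and independently, and use $u+\theta v$ as the ten coefficients for bucket $\theta$. These seeds are uniform and pairwise independent. Let $h$ be $\log R$ bits of an independent random polynomial of degree at most $1$. The whole sketch is thus determined by $22$ field elements, and Lemma 9 gives its correctness.

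Now let $p=1$. Each counter is an integer of magnitude at most $2^wmM$, which gives the space bound. An update performs $O(1)$ field operations, one leading-zero count (constant time by [5]) and two counter additions. It changes only one bucket, so we can keep $\widehat F$ current by re-evaluating (2) for that bucket. □

## 5. TWO COUNTERS DO NOT SUFFICE

The idea is to feed the sketch a vector of independent Cauchy variables. For any two-row matrix, both counters are then inflated by a factor $r$ with probability $\Omega(r^{-2})$, while $\|x\|_1$ hardly changes. Each scale $r$ makes its own contribution to the second moment.

We use the following case of a theorem of Lewis [11]. If a $2\times n$ matrix has rank two, then after multiplication on the left by a suitable invertible matrix its columns are $w_iu_i$, where $w_i\ge0$, the $u_i$ are Euclidean unit vectors, and
$$\sum_iw_iu_iu_i^{\mathsf T}=I .$$
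It follows that $\sum_iw_i=2$ and that $|\xi|\le\sum_iw_i|\langle u_i,\xi\rangle|\le2|\xi|$ for all $\xi\in\mathbb R^2$. Here $|\cdot|$ is Euclidean length.

PROOF OF THEOREM 3. In this proof $c$ and $C$ are positive absolute constants, and $n$ is large. Note that $V\ge1/4$. Enlarging the row space only helps the decoder, and invertible changes of the counters can be absorbed into it. So we may assume that $S$ always has the form above. Put $N=n\ln n$ and
$$A(r)=\mathbf E_S\int_{|y|\le r}f_S(y)^2\,dy .$$

Let $g_i,g_i'$ be independent standard Gaussians, independent of $S$. Put $v_i=1/|g_i'|$ and $x_i=v_ig_i$, so that the $x_i$ are independent standard Cauchy variables. Both $v_i$ and $|x_i|$ have tails of order $1/t$. By truncation and Chebyshev's inequality, each of the events
$$\mathcal G=\{cN\le\|x\|_1\le CN\}\qquad\text{and}\qquad\{\|v\|_1\le CN\}$$
has probability at least $9/10$.

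Given $S$, the vector $Y=Sx$ has characteristic function $\exp(-\sum_iw_i|\langle u_i,\xi\rangle|)\le e^{-|\xi|}$. Its density is therefore at most $1$. Each of its coordinates is Cauchy with scale at most $2$, so $\mathbf{Pr}[|Y|>t]\le C/t$.

*Step 1: the decoder is large at every scale.* Fix $\lambda>0$. Applying the hypotheses to $\lambda x$ gives
$$\mathbf E[f_S(\lambda Y)\mathbf 1_{\mathcal G}]\ge c\lambda N,\qquad\mathbf E[f_S(\lambda Y)^2\mathbf 1_{\mathcal G}]\le CV\lambda^2N^2 .$$
By Cauchy–Schwarz, the event $|Y|>t$ contributes at most $C\lambda N\sqrt{V/t}$ to the first expectation. Take $t$ to be a large constant times $V$, so that this is at most half of the lower bound. The density bound then gives
$$\mathbf E_S\int_{|y|\le t}|f_S(\lambda y)|\,dy\ge c\lambda N .$$
Another application of Cauchy–Schwarz yields $A(\lambda t)\ge c\lambda^4N^2/t^2$. Since $\lambda$ was arbitrary,
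$$A(r)\ge c\,r^4N^2/V^6\qquad\text{for all }r>0.\tag{5}$$

*Step 2: one input distribution reaches many scales.* Given $S$ and $v$, the vector $Y$ is a centered Gaussian with covariance $\Sigma=\sum_iw_i^2v_i^2u_iu_i^{\mathsf T}$. Let $r_0$ be a large constant. For $r_0\le r\le(\ln n)/20$, let $\mathcal E_r$ be the event that
$$(r^2/8)\,I\preceq\Sigma\preceq9r^2I\qquad\text{and}\qquad\|v\|_1\le CN .$$
We claim that $\mathbf{Pr}_v[\mathcal E_r]\ge c/r^2$ for every $S$.

Call an ordered pair $(i,j)$ *good* if $\det(u_i,u_j)^2\ge1/4$ and $w_i,w_j\ge2r/N$. By Cauchy–Binet,
$$\sum_{i,j}w_iw_j\det(u_i,u_j)^2=2 .$$
Pairs violating the determinant condition contribute at most $1$ to this sum. Pairs violating the weight condition contribute at most $8r/\ln n\le2/5$. Hence $\sum_{(i,j)\text{ good}}w_iw_j\ge3/5$.

For a good pair, consider the event that
$$w_iv_i,\ w_jv_j\in[r,2r],\qquad\sum_{l\ne i,j}w_l^2v_l^2\le r^2/4,\qquad\sum_{l\ne i,j}v_l\le CN .$$
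The conditions on $v_i$ and $v_j$ hold with probability at least $cw_iw_j/r^2$. The first sum exceeds its bound with probability at most
$$\sum_l\mathbf E[\min(1,4w_l^2v_l^2/r^2)]\le C/r .$$
So the two conditions on the sums hold with probability at least $1/2$, independently of $v_i$ and $v_j$.

This event implies $\mathcal E_r$, after increasing the constant in its definition. Indeed, $v_i,v_j\le N$, the trace of $\Sigma$ is at most $9r^2$, and $u_iu_i^{\mathsf T}+u_ju_j^{\mathsf T}\succeq I/8$. The events for different unordered pairs are disjoint, since $i$ and $j$ are the only indices $l$ with $w_lv_l\ge r$. Summing over good pairs proves the claim.

*Step 3: adding the scales.* On $\mathcal E_r$, the conditional density of $Y$ is at least $c/r^2$ throughout the disk $|y|\le r$. As $r$ ranges over the powers of $16$ in $[r_0,(\ln n)/20]$, the events $\mathcal E_r$ are disjoint. Also, $v$ is independent of $S$, and $\mathbf E[\|x\|_1^2\mid v]\le\|v\|_1^2$. The second-moment hypothesis and (5) now give
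$$CVN^2\ \ge\ \mathbf E\big[f_S(Y)^2\,\mathbf 1[\|v\|_1\le CN]\big]\ \ge\ \sum_rc\,r^{-4}A(r)\ \ge\ \frac{cN^2\log\log n}{V^6}.$$
Thus $V^7\ge c\log\log n$. □
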